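# The Optimal Accuracy of Stochastic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A graph neural network (GNN) executed over a physical network sees a different random subgraph in every communication round. Stochastic GNNs (SGNNs) are trained for this setting, and their variance has been bounded from above. This paper determines how accurate the *best* SGNN can be, uniformly over weighted graphs with normalized adjacency shift. With $T$ rounds, the smallest mean squared error with which an SGNN reproduces a given nonconstant graph filter is $\Theta(1/T)$, whatever its depth, width and Lipschitz nonlinearity. Private randomness at the nodes breaks this barrier. If every node transmits on one of $F$ features chosen at random, ReLU layers can reproduce any GNN with error $O(1/(FT)+e^{-cT})$. Conversely, every Lipschitz network has error at least $(FT)^{-1-o(1)}$. A weaker polynomial lower bound holds for arbitrary centralized algorithms, on small and nearly regular graphs, and also for the Laplacian shift.

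**Index Terms—** Graph neural networks, graph filters, link failures, minimax lower bounds.

## I. Introduction

A convolutional GNN can be executed by the nodes of the graph on which it is defined. In each round a node broadcasts its features and receives a weighted sum of its neighbors' features. When links fail, terms go missing from this sum, and the node is not told which ones.

Gao, Isufi and Ribeiro [1] introduced the SGNN to bring these failures into training. They bounded its variance by a quantity that grows with depth and width, and showed that training reaches a stationary point. Some degradation remained in their experiments, and they attributed it to a loss of information that training cannot repair. How much of the error is unavoidable was left open.

Related work has concentrated on upper bounds and design. The mean and variance of graph filters over random graphs are studied in [2], [3], the stability of GNNs to link losses in [4], and variance-constrained training in [5]. For deterministic perturbations, [6] argues that nonlinearities let GNNs escape the limitations of linear filters. Coding schemes achieve exponentially small error over lossy links [7], [8], but they process each neighbor's messages separately, which a graph convolution does not do. We know of no earlier lower bound for nonlinear SGNNs beyond the exponentially small probability that a link never works.

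This paper gives such bounds, together with architectures that meet them. There are three contributions.

(i) *Optimal error of the SGNN (Section III).* For the architecture of [1], the optimal error after $T$ rounds is $\Theta(1/T)$ [Theorem 1]. In the worst case over graphs, no depth, width, nonlinearity or training method beats repetition and averaging by more than a constant factor.

(ii) *Converting width into accuracy (Section IV).* A private random label at each node reduces the error to $O(1/(FT)+e^{-cT})$, although all $F$ features suffer the same link failures [Theorem 2]. Both the labels and the nonlinearity are needed.

(iii) *Converse for all networks (Section V).* Every Lipschitz network has error at least $(FT)^{-1-o(1)}$, with or without biases and randomness [Theorem 3]. Without any regularity assumption, the error is still at least of order $1/(FT^2)$, up to logarithms [Theorem 4].

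Several ideas are borrowed. Random node features are known to increase expressive power [9], and isolating large entries by hashing is the principle of CountSketch [10]. The lower bounds use Le Cam's two-point method [11], which was applied to linear sketches in [12]. They also use smooth Bernoulli convolutions [13] and the leverage-score reweighting of [14]. Theorem 4 is set in the matrix–vector query model of [15], with link failures added.

Section VI concludes the paper, and the appendices contain the proofs.

## II. Random Edge Sampling and Network Model

Let $\mathcal S$ be the set of symmetric, entrywise nonnegative matrices $S$ of any size, with zero diagonal and spectral norm $\|S\|\le1$. These are the normalized adjacency matrices of weighted graphs. Fix $p\in(0,1)$ and put $q=1-p$.

**Definition 1 (Random edge sampling [2]).** The shift operator in round $t$ has entries $[S_t]_{ij}=b_{t,ij}S_{ij}$. The variables $b_{t,ij}=b_{t,ji}$ are Bernoulli$(p)$, independent across edges and rounds.

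### A. Plain and Seeded Networks

**Definition 2 (SGNN).** An SGNN $\Psi$ with $T$ rounds and width $F$ consists of maps $\psi_1,\dots,\psi_{T+1}$ that do not depend on the graph. On input $x$, in round $t$, node $i$ sends $v_i^t$ and receives $y_i^t$, where
$$
v_i^t=\psi_t(x_i,y_i^1,\dots,y_i^{t-1};\varrho_i)\in\mathbb R^F,\qquad y_i^t=\sum_j[S_t]_{ij}\,v_j^t .
$$
Its output is $[\Psi(x)]_i=\psi_{T+1}(x_i,y_i^1,\dots,y_i^T;\varrho_i)\in\mathbb R$. The *seeds* $\varrho_i$ are i.i.d. and independent of the links.

**Assumption 1.** For some finite $\Lambda$, every $\psi_t(\cdot\,;\varrho)$ is $\Lambda$-Lipschitz and satisfies $\|\psi_t(0;\varrho)\|\le\Lambda$.

All SGNNs below satisfy Assumption 1, and none of our bounds depends on $\Lambda$. An SGNN is *plain* if it uses no seeds and $\psi_t(0)=0$ for all $t$. A general SGNN is called *seeded*. It may use biases, dropout and bounded random node features. The width counts only transmitted features, so local memory and computation are unrestricted.

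**Remark 1.** The networks of [1] are plain. If the features share their shift operators, as in [1, Remark 1], then $L$ layers of order $K$ use $T=KL$ rounds. If every filter draws its own operators, $P$ in total, the network is plain with $F=1$ and $T=P$.

### B. Error Criterion

A *target GNN* $\Phi(x;S)$ runs on the reliable graph. It is a fixed finite composition of shifts by $S$ and nodewise Lipschitz maps that vanish at zero. Polynomial graph filters $f(S)x$ are special cases. We define
$$
e(\Psi,\Phi)=\sup_{S\in\mathcal S}\ \sup_{x\ne0}\ \frac{\mathbb E\|\Psi(x)-\Phi(x;S)\|^2}{\|x\|^2},\tag{1}
$$
and write $e(\Psi,f)$ when the target is a filter. This criterion includes both bias and variance. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and the target.

## III. Error Analysis of Plain Networks

A lower bound for nonlinear networks cannot come from any single graph. For $x\ge0$, ReLU layers can compute $\max_t[S_tx]_i$. This equals $[Sx]_i$ once all links of node $i$ have been up simultaneously. On graphs of degree at most $d$, the relative mean squared error is therefore at most $(1-p^d)^T$. Hard graphs must have large degrees.

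### A. Reduction to a Single Node

Consider a node with unknown link weights $z\in\mathbb R_+^n$ that wants to know $s=\sum_jz_j$. A *sketch* is a fixed array of vectors $v_{tj}\in\mathbb R^F$. It produces the observations
$$
y^t=\sum_{j=1}^n b_{tj}z_jv_{tj},\qquad t=1,\dots,T,\tag{2}
$$
where the $b_{tj}$ are independent Bernoulli$(p)$ variables. The *flat sketch* has $F=1$ and $v_{tj}=1$.

**Definition 3 (Hard weights).** Let $z\ge0$ be a bounded random vector with exchangeable entries, $\mathbb Es\ge1$ and $\mathbb Es^2\le25$. It is *$\Delta$-hard* for a sketch if every estimator $\hat s$ based on (2) satisfies $\Pr[|\hat s-s|\ge\Delta]\ge1/4$.

**Proposition 1.** *Let $f$ be a nonconstant polynomial.*

*(a) If some $z$ is $\Delta$-hard for the flat sketch with $T$ rounds, then every plain SGNN with $T$ rounds has $e(\Psi,f)\ge c\Delta^2$.*

*(b) If some $z$ is $\Delta$-hard for all sketches with $T$ rounds and width $F$, then every seeded SGNN of that size has $e(\Psi,f)\ge c\Delta^2$.*

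*Proof.* See Appendix A.

The proof attaches many receivers to a few hubs. The hubs cannot adapt their messages to any one receiver. In a plain network they also cannot break their symmetry, so they all send nearly the same message.

### B. Optimal Error

**Theorem 1.** *Let $f$ be a nonconstant polynomial. Every plain SGNN $\Psi$ with $T$ rounds and any width satisfies*
$$
e(\Psi,f)\ge c/T .
$$
*For every target GNN $\Phi$, some plain SGNN with $T$ rounds and width one satisfies $e(\Psi,\Phi)\le C/T$. If (1) is restricted to graphs whose edges have equal weight, a lower bound $c/T^2$ still holds.*

*Proof.* See Appendix B.

The lower bound applies to every choice of parameters, and hence to every training procedure. In the hard graph, the failures of a node's heavy links add up to a noise with an essentially smooth density. This noise hides the total weight of its many light links.

## IV. Error Analysis of Seeded Networks

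Seeds allow a node to separate its heavy links by placing them on different features. If one link dominates a feature, its state can be read from the received value, and its fluctuation can be subtracted. Algorithm 1 does this with ReLUs, written $(u)_+=\max(u,0)$.

**Algorithm 1 (Hashed shift).** The input is a signal $x\ge0$. The parameters are a width $F$, a number of rounds $\tau$, and a pilot length $1\le m\le\tau/2$.

1. Each node $j$ draws a uniform label in $\{1,\dots,F\}$. In all $\tau$ rounds it sends $x_j$ on that feature and zero on the others.
2. On each feature, node $i$ receives values $Y_1,\dots,Y_\tau$. Among $Y_1,\dots,Y_m$, let $M$ be the largest and $D$ the $\lceil\beta m\rceil$th smallest, where $\beta=q(1-p/4)$.
3. It sets $a=8D/p$, $\ g=(M-2a)_+$ and $\varphi(y)=(y-a)_+-(y-a-g)_+$.
4. It computes
$$
\hat W=g+\frac1{p(\tau-m)}\sum_{t>m}\big(Y_t-\varphi(Y_t)\big).
$$
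5. Its output $\hat u_i$ is the sum of $\hat W$ over the $F$ features.

**Proposition 2.** *For every $S\in\mathcal S$, every $x\ge0$ and every node $i$,*
$$
\mathbb E\big(\hat u_i-[Sx]_i\big)^2\le C\Big(\frac1{F\tau}+e^{-cm}\Big)[Sx]_i^2 .
$$

**Theorem 2.** *For every target GNN $\Phi$ and all $F,T\ge1$, some seeded SGNN with $T$ rounds and width $F$ satisfies*
$$
e(\Psi,\Phi)\le C\Big(\frac1{FT}+e^{-cT}\Big).
$$

*Proof.* See Appendix C for both statements.

Thus $F$ features that fail together can be made as useful as $F$ features that fail independently. Step 1 is a dropout-type mask, and the other steps are ReLU layers. For instance, a list $s_1\ge\dots\ge s_m$ initialized at zero is kept sorted by the update
$$
s_k\leftarrow s_k+(y-s_k)_+-(y-s_{k-1})_+,
$$
with the last term omitted for $k=1$. A pilot longer than $C\log(2FT)$ is never needed, so the algorithm requires $O(F\log(2FT))$ hidden units per layer.

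**Remark 2.** Seeds do not help without nonlinearity. Suppose the maps $\psi_t(\cdot\,;\varrho)$ are affine. Take one edge of weight $\lambda$ and $x=(1,1)/\sqrt2$. The mean output $\bar u(\lambda)$ depends on $\lambda$ and the link probability only through their product. The Cramér–Rao inequality for the link probability then bounds the variance below by $q\|\lambda\bar u'(\lambda)\|^2/(pT)$. Since $\bar u(\lambda)$ must follow $f(\lambda)x$ on $[1/2,1]$, we get $e(\Psi,f)\ge c/T$ for nonconstant $f$.

## V. Converse Analysis

### A. Lipschitz Networks

Theorem 2 might suggest that a better code across features could make the error decay much faster. The next result rules this out.

**Theorem 3.** *Let $f$ be a nonconstant polynomial and let $\eta>0$. There is $c=c(p,f,\eta)>0$ such that every seeded SGNN with $T$ rounds and width $F$ satisfies*
$$
e(\Psi,f)\ge c\big((FT)^{-1-\eta}+q^T\big).
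$$

*Proof.* See Appendix D.

Theorems 2 and 3 together give
$$
\inf_\Psi e(\Psi,f)=(FT)^{-1+o(1)}\qquad\text{when } T\ge C\log(2F)\text{ and }FT\to\infty .
$$
In this range, the optimal accuracy is governed by the number of scalars each node transmits. Messages are exact real numbers, so the bound is not a consequence of counting bits. The main step is to show that discrete link failures act like continuous noise against every linear code.

### B. Arbitrary Algorithms on Small Graphs

The hard graphs above are irregular, and their size depends on the network. A polynomial barrier persists without these features. A *querying algorithm* chooses in round $t$ a matrix $V_t$ with $F$ columns, observes all of $S_tV_t$, and finally estimates $Sx$. Its choices may be arbitrary measurable, randomized functions of all earlier observations.

**Theorem 4.** *Let $FT\ge2$. There is $n\le CFT\log(FT)$ with the following property. For every querying algorithm, there is a complete bipartite graph on $n+n$ nodes, with all weights in $[\frac1{8n},\frac3{8n}]$, on which its output $\hat u$ satisfies*
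$$
\mathbb E\|\hat u-Sx\|^2\ge\frac{c\,\|x\|^2}{FT^2\log^3(FT)} .
$$
*Here $x$ is the indicator of one side, and the shift may be either the adjacency matrix or the Laplacian.*

*Proof.* See Appendix E.

## VI. Conclusions

Link failures impose an error of order $1/T$ on the SGNN, regardless of its size or training. Private randomness combined with nonlinearity lowers this to order $1/(FT)$, and no Lipschitz architecture improves the exponent.

The matching bounds are worst-case statements for weighted adjacency shifts and fixed $p$. For unweighted graphs (with plain networks) and for Laplacian shifts, we have proved polynomial lower bounds but not the exact rates. It also remains open whether the factor $(FT)^{o(1)}$ can be removed.

## Appendix A: Proof of Proposition 1

Let $f_o$ and $f_e$ be the odd and even parts of $f$. Fix $\lambda\in(0,1)$ with $f(\lambda)\ne f(0)$. Put
$$
\mu=(\mathbb Es^2)^{1/2}\in[1,5],\qquad \kappa=\lambda\sqrt n/\mu,\qquad u=\mathbf 1_n/\sqrt n .
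$$
Build a bipartite graph with $N$ receivers and $n$ hubs. Its $N\times n$ weight matrix $Z$ has rows $\kappa N^{-1/2}z^{(i)}$, where the $z^{(i)}$ are independent copies of $z$. We let $N\to\infty$ with $\Psi$ and the law of $z$ fixed.

**The target.** By the law of large numbers, $Z^\top Z\to\kappa^2\mathbb Ezz^\top$. This limit is entrywise nonnegative, and by exchangeability all its row sums equal $\lambda^2$. Hence $\|S\|\to\lambda$ and $\Pr[S\in\mathcal S]\to1$.

If $f_o(\lambda)\ne0$, let $x$ equal $u$ on the hubs and zero elsewhere. The receiver part of $f(S)x$ is then $Za_N$, with $a_N\to\lambda^{-1}f_o(\lambda)u$.

Otherwise $f_e(\lambda)\ne f(0)$, and we let $x$ equal $N^{-1/2}$ on the receivers and zero elsewhere. We have $Z^\top\mathbf 1_N/\sqrt N\to(\lambda\mathbb Es/\mu)u$. The receiver part of $f(S)x$ is therefore $f(0)\mathbf 1_N/\sqrt N+Za_N$, with $a_N\to\lambda^{-1}(f_e(\lambda)-f(0))(\mathbb Es/\mu)u$.

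In both cases $\|x\|=1$. Writing $s$ for the sum of $z^{(1)}$, we have in probability
$$
\sqrt N\,[f(S)x]_1=\gamma_0+\gamma s+o(1),\qquad|\gamma|\ge c,\tag{3}
$$
where $\gamma_0$ and $\gamma$ are deterministic.

**The influence of one receiver.** Put $h=1$ for a seeded network and $h=N^{-1/2}$ for a plain one. Every weight is $O(N^{-1/2})$, a receiver has at most $n$ links, and a hub has at most $N$. By induction on the round, receiver messages are $O(h)$ and hub messages are $O(h\sqrt N)$.

Now resample the weights and link states of one receiver, or set its weights to zero. Let $D_t$ and $d_t$ be the largest changes of the messages in rounds up to $t$, at the hubs and at the other receivers respectively. Assumption 1 gives $D_1=d_1=0$ and
$$
D_{t+1}=O\big(\sqrt N\,d_t+h/\sqrt N\big),\qquad d_{t+1}=O\big(D_t/\sqrt N\big).
$$
Thus $D_t=O(h/\sqrt N)$ for all $t\le T$.

**Reduction to a sketch.** For part (b), let $\tilde v_j^t$ be the hub messages in the run where receiver 1 has zero weights. They are independent of $z^{(1)}$ and of that receiver's link states. They differ from the true messages by $O(N^{-1/2})$.

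For part (a), let $\tilde v_j^t=\mathbb Ev_j^t$. By exchangeability, this vector does not depend on the hub $j$. Each of the $N$ independent receivers has influence $O(1/N)$, so the Efron–Stein inequality gives $\mathbb E\|v_j^t-\tilde v_j^t\|^2=O(1/N)$.

Let $\tilde o$ be the output receiver 1 would produce if the hubs sent $\tilde v$. In both cases its received vectors, and hence its output, change by $O(1/N)$ in $L^2$.

Condition on all seeds and on the weights and link states of the other receivers. Then $(\sqrt N\tilde o-\gamma_0)/\gamma$ is an estimator of $s$ from a fixed sketch. In case (a) it is a function of the flat sketch. Hardness and (3) give
$$
\Pr\Big[S\in\mathcal S,\ \sqrt N\,\big|[\Psi(x)-f(S)x]_1\big|\ge|\gamma|\Delta/2\Big]\ge\tfrac14-o(1).
$$
The same holds at every receiver. Summing over them,
$$
\mathbb E\big[\mathbf 1_{S\in\mathcal S}\|\Psi(x)-f(S)x\|^2\big]\ge\gamma^2\Delta^2/16-o(1).
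$$
The left side is at most $e(\Psi,f)$. ∎

## Appendix B: Proof of Theorem 1

We use the Hellinger distance, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $H^2\le\chi^2$, and the total variation (TV) distance between the laws of $T$ independent samples is at most $\sqrt T\,H$ [11].

**Lower bound.** Let $X=\sum_{j\ge1}b_jj^{-3}$ with independent Bernoulli$(p)$ variables $b_j$. Its characteristic function has modulus
$$
\prod_j\big(1-2pq(1-\cos(\xi/j^3))\big)^{1/2}.
$$
For large $|\xi|$, the factors with $|\xi|\le j^3\le8|\xi|$ bound this by $\exp(-c|\xi|^{1/3})$. Hence $X$ has a smooth, compactly supported density $h$.

Since $h\ge0$, we have $h'^2\le2\|h''\|_\infty h$. So $I=\int_{h>0}h'^2/h$ is finite, and $H^2(X,X+a)\le a^2I/4$. Choose $\theta=c/\sqrt T\le1$ so that $T$ samples of $X$ and $T$ samples of $X+p\theta$ are within TV distance $1/4$.

For a large integer $m$, consider two lists of weights. Both contain the heavy weights $\lfloor mj^{-3}\rfloor/m$ for $j\le m^{1/3}$. The first also contains $m$ light weights equal to $1/m$, and the second contains $m+\lceil\theta m\rceil$ of them. Pad the first list with zeros. Let $z$ be one of the two lists, chosen by a fair coin and randomly permuted. Then $1\le s\le5$, and the two values of $s$ differ by at least $\theta$.

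Given the list, the flat sketch gives i.i.d. observations in $\mathbb Z/m$. Add to each an independent uniform variable on $[0,1/m)$, which loses no information.

By the local central limit theorem, the light part plus this uniform variable is within $o(1)$ in TV of a Gaussian with standard deviation of order $m^{-1/2}$. The heavy part can be coupled to $X$ with error $O(m^{-2/3})$, so replacing it by $X$ costs $O(m^{-1/6})$ in TV. Since $X$ has a density, the law of one observation converges in TV to that of $X+p$ or $X+p+p\theta$, according to the list.

For large $m$, the two experiments are therefore within TV distance $1/2$, and every test errs with probability at least $1/4$. Thus $z$ is $\theta/2$-hard, and Proposition 1(a) gives the bound $c/T$.

**Equal weights.** Let $z$ have $d$ or $d+1$ entries equal to $1/d$, again padded and permuted. The likelihood ratio of $\mathrm{Bin}(d,p)$ to $\mathrm{Bin}(d+1,p)$ at $k$ is $(d+1-k)/((d+1)q)$. Their $\chi^2$ divergence is thus $p/((d+1)q)$. For $d=\lceil4pT/q\rceil$, the vector $z$ is $1/(2d)$-hard. All edges of the graph built in Appendix A then have the same weight.

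**Upper bound.** The average $\hat u=(p\tau)^{-1}\sum_{t\le\tau}S_tx$ satisfies
$$
\mathbb E\|\hat u-Sx\|^2=\frac q{p\tau}\sum_{i,j}S_{ij}^2x_j^2\le\frac q{p\tau}\|x\|^2 .
$$
More generally, suppose a $\tau$-round routine satisfies $\mathbb E\|\hat u-Sx\|^2\le\varepsilon^2\|x\|^2$ for all $x$, with $\varepsilon\le C$. Let $\Phi$ contain $k$ scalar shifts. Replace each by the routine, run on its own block of $\tau=\lfloor T/k\rfloor$ rounds with fresh seeds.

If a shift has ideal input $w$ and actual input $\hat w$, conditioning on the earlier rounds gives
$$
\|\hat u-Sw\|_{L^2}\le(1+\varepsilon)\|\hat w-w\|_{L^2}+\varepsilon\|w\|.
$$
The nodewise maps are Lipschitz and $\|w\|\le C\|x\|$. By induction,
$$
e(\Psi,\Phi)\le C\varepsilon^2.\tag{4}
$$
For averaging this is $C/T$. If $T<2k$, the zero output already satisfies the claim. ∎

## Appendix C: Proof of Proposition 2 and Theorem 2

Fix node $i$, the labels and one feature. Let $w_1\ge w_2\ge\cdots\ge0$ be the values $S_{ij}x_j$ carried by that feature. Put $W=\sum_jw_j$ and $R=W-w_1$. Then $Y_t=b_{t1}w_1+R_t$, where $R_t\in[0,R]$ has mean $pR$ and is independent of $b_{t1}$.

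**The pilot.** Clearly $\Pr[Y_t\le R]\ge q$. We claim that
$$
\Pr[Y_t<pR/8]\le q(1-p/2).
$$
If $w_1\ge pR/8$, the event requires $b_{t1}=0$ and $R_t<pR/2$. The mean and range of $R_t$ give $\Pr[R_t\ge pR/2]\ge p/2$, which proves the claim. If $w_1<pR/8$, then $\operatorname{var}R_t\le p^2qR^2/8$, and Chebyshev's inequality gives $\Pr[R_t<pR/2]\le q/2$.

Call the feature *good* if $M\ge w_1$ and $pR/8\le D\le R$. The level $\beta$ lies at distance $pq/4$ from both $q$ and $q(1-p/2)$. By Hoeffding's inequality, the feature is bad with probability at most
$$
\pi=q^m+2e^{-mp^2q^2/8}.
$$

**Good features.** Here $R\le a\le8R/p$. If $g>0$, then $a+g=M-a\le W-R=w_1$. It follows that $\varphi(Y_t)=g\,b_{t1}$, and this also holds when $g=0$. Hence
$$
Y_t-\varphi(Y_t)=b_{t1}(w_1-g)+R_t,\qquad 0\le w_1-g\le2a\le16R/p .
$$
Given the pilot, $\hat W$ is therefore unbiased for $W$, with variance at most $CR^2/\tau$. Moreover,
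$$
R^2\le RW\le\sum_{j\ne j'}w_jw_{j'} .
$$
Different features use disjoint links, so their errors are independent given the labels and pilots. Two neighbors share a label with probability $1/F$. The total error of the good features thus has second moment at most $C[Sx]_i^2/(F\tau)$.

**Bad features.** We always have $0\le g\le W$ and $0\le\varphi(Y_t)\le Y_t\le W$, so $|\hat W-W|\le W/p$. The values $W$ sum to $[Sx]_i$. The total error of the bad features therefore has second moment at most $\pi[Sx]_i^2/p^2$. This proves Proposition 2.

For Theorem 2, take $m=\lfloor\tau/2\rfloor$ and apply Algorithm 1 to $(x)_+$ and $(-x)_+$ in turn. Sum Proposition 2 over the nodes and use $\|S\|\le1$. This gives a $2\tau$-round routine with $\varepsilon^2\le C(1/(F\tau)+e^{-c\tau})$, and (4) completes the proof. For bounded $T$, the zero output suffices. ∎

## Appendix D: Proof of Theorem 3

For $\Sigma\succeq0$ and $a$ in its range, write $|a|_\Sigma=(a^\top\Sigma^+a)^{1/2}$. This norm decreases when $\Sigma$ increases. If $\Gamma=\sum_ea_ea_e^\top$, the least-norm formula gives
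$$
|a|_{\Sigma+\Gamma}^2=\min\Big\{|a_0|_\Sigma^2+\|\alpha\|^2:\ a=a_0+\sum_e\alpha_ea_e\Big\}.\tag{5}
$$
We need two lemmas. The first is a special case of the matrix Bernstein inequality [16].

**Lemma 1.** *Let $X_j$ be independent $U\times U$ matrices with $0\preceq X_j\preceq\Sigma/R$ and $\sum_j\mathbb EX_j\preceq\Sigma$. With probability at least $1-2Ue^{-R/10}$,*
$$
-\Sigma/2\preceq\sum_j(X_j-\mathbb EX_j)\preceq\Sigma/2 .
$$

The second lemma shows that Bernoulli noise with small steps increases smoothness according to its covariance. Let $\Sigma$ be positive definite on a Euclidean space. Call a random vector *$(A,\Sigma)$-smooth* if its density $h$ is a finite mixture of nondegenerate Gaussians and $\|\partial_ah\|_1\le A|a|_\Sigma$ for all $a$.

**Lemma 2.** *Let $r\ge2$ and $A,Q\ge1$. Let $X_1,\dots,X_r$ be $(A,\Sigma)$-smooth and let the $b_e$ be Bernoulli$(p)$, all independent. Consider at most $Q^{2r}$ vectors $a_e$ with*
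$$
|a_e|_\Sigma\le1/Q,\qquad \Gamma=\sum_ea_ea_e^\top\preceq3Q\Sigma .
$$
*Then $\sum_iX_i+\sum_eb_ea_e$ is $(A',\Sigma+\Gamma)$-smooth, where $A'$ depends only on $A$, $r$ and $p$.*

*Proof.* Change coordinates so that $\Sigma=I$. Let $h_i$ be the density of $X_i$, let $h=h_1*\dots*h_r$, and put $\xi_i=\nabla\log h_i(X_i)$. Smoothness says that $\mathbb E|\langle a,\xi_i\rangle|\le A\|a\|$. For a linear map $B$ and an independent standard Gaussian vector $g$, it follows that
$$
\mathbb E\|B\xi_i\|=\sqrt{\pi/2}\;\mathbb E|\langle B^\top g,\xi_i\rangle|\le2A\|B\|_{\rm F}.
$$
Let $\mathcal T$ be a tensor of order $k\le r$. Put one derivative on each of $h_1,\dots,h_k$ and apply the last inequality $k$ times. This gives
$$
\|\langle\mathcal T,\nabla^kh\rangle\|_1\le\mathbb E|\langle\mathcal T,\xi_1\otimes\dots\otimes\xi_k\rangle|\le(2A)^k\|\mathcal T\|_{\rm F}.\tag{6}
$$
The bound persists when $h$ is convolved with a probability measure.

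Let $\bar h$ be the density of the full sum, and $h^{(e)}$ the density with the term $b_ea_e$ omitted. Then $\bar h=qh^{(e)}+ph^{(e)}(\cdot-a_e)$. Define $d_k$ by the expansion at zero
$$
\frac{1-e^{-u}}{q+pe^{-u}}=u+\sum_{k\ge2}d_ku^k .
$$
We then have
$$
h^{(e)}-h^{(e)}(\cdot-a_e)=\partial_{a_e}\bar h+\sum_{k=2}^{r-1}d_k\partial_{a_e}^k\bar h+\rho_e,\qquad\|\rho_e\|_1\le C_{r,p}\|\partial_{a_e}^rh\|_1.\tag{7}
$$
To see this, expand every translate by Taylor's formula up to total order $r-1$. The polynomial parts agree by the definition of $d_k$. Each remainder is a multiple of an average of translates of $\partial^r_{a_e}h$.

Multiply (7) by $\alpha_e$ and sum over $e$. Three kinds of terms must be bounded.

- The left side at a point $y$ equals $\mathbb E\big[\sum_e\alpha_e\frac{p-b_e}{pq}\,h\big(y-\sum_{e'}b_{e'}a_{e'}\big)\big]$. Its $L^1$ norm is at most $\|\alpha\|/\sqrt{pq}$.
- The term of order $k\ge2$ involves $\mathcal T_k=\sum_e\alpha_ea_e^{\otimes k}$. The Gram matrix $G$ of the $a_e$ has norm at most $3Q$ and diagonal entries at most $Q^{-2}$. Schur's inequality for entrywise products gives $\|\mathcal T_k\|_{\rm F}^2=\alpha^\top G^{\circ k}\alpha\le3Q^{1-2(k-1)}\|\alpha\|^2\le3\|\alpha\|^2$. Now apply (6).
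- By (6) and Cauchy–Schwarz, the remainders total at most $C_{r,p}(2A/Q)^r\sum_e|\alpha_e|\le C_{r,p}(2A)^r\|\alpha\|$.

Hence the derivative of $\bar h$ along $\sum_e\alpha_ea_e$ has $L^1$ norm at most a constant times $\|\alpha\|$. Also $\|\partial_{a_0}\bar h\|_1\le A\|a_0\|$. Formula (5) completes the proof. ∎

*Proof of Theorem 3.* Fix an integer $r\ge6$ with $6/(r-5)\le\eta$, and let $U=FT$. Let $Q$ be an integer with $U\le Q^{r-5}$, and put $n=Q^r$. Constants may now depend on $r$. The notation $o(1)$ refers to $Q\to\infty$, uniformly in $U$ and in the sketch.

**The weights.** For each level $\ell=1,\dots,r$, create $r^{r-\ell}$ groups. Each index $j\le n$ independently joins at most one group. It joins any given level-$\ell$ group with probability $Q^{-\ell}$, and then $z_j=Q^\ell$. With the remaining probability, which is $1-o(1)$, the index is *light* and
$$
z_j=Q+\vartheta+g_j .
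$$
The $g_j$ are independent standard Gaussians. The common variable $\vartheta$ is uniform on $\{0,\theta\}$, where $\theta=c_0/(Q^2\sqrt U)$ and $c_0$ is a small constant.

Fix a sketch and stack its observations into $y\in\mathbb R^U$. For a pair $e=(t,j)$, let $v_e\in\mathbb R^U$ be $v_{tj}$ placed in block $t$. Put
$$
w_j=\sum_tb_{tj}v_{(t,j)},\qquad E_j=\sum_tv_{(t,j)}v_{(t,j)}^\top .
$$
Then $y=\sum_jz_jw_j$, and each $E_j$ is block diagonal.

**Step 1: a Gaussian component.** Following the idea of [14], we reduce the influence of a few indices. For $\epsilon>0$ and $\omega\in[0,1]^n$, let
$$
\tau_j(\omega)=\operatorname{tr}\Big(\big(\epsilon I+\sum_k\omega_kE_k\big)^{-1}E_j\Big).
$$
By Brouwer's theorem, some $\omega$ satisfies $\omega_j=1/\max\{1,Q\tau_j(\omega)\}$ for all $j$. Then $\omega_j\tau_j\le1/Q$, with equality if $\omega_j<1$. Since $\sum_j\omega_j\tau_j\le U$, at most $QU$ of the $\omega_j$ are below one.

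By block diagonality, $\omega_jw_jw_j^\top\preceq(\epsilon I+\sum_k\omega_kE_k)/Q$ for every value of the link states. Let $\epsilon\to0$ along a subsequence on which $\omega$ converges. We obtain weights, at most $QU$ of them below one, such that
$$
\omega_jw_jw_j^\top\preceq\Sigma_0/Q,\qquad\Sigma_0:=\sum_j\omega_jE_j .
$$
The matrix $\sum_{j\text{ light}}\omega_jw_jw_j^\top$ has expectation at least $(pq/2)\Sigma_0$. Apply Lemma 1 with $\Sigma$ equal to this expectation and $R=pqQ/2$. With probability $1-o(1)$,
$$
\sum_{j\text{ light}}w_jw_j^\top\succeq(pq/4)\Sigma_0 .\tag{8}
$$

**Step 2: a chain of scales.** Let $P_0=\{(t,j):\omega_j=1\}$. For $\ell=1,\dots,r$, define
$$
P_\ell=\{e\in P_{\ell-1}:\ Q^\ell|v_e|_{\Sigma_{\ell-1}}\le1/Q\},\qquad
\Sigma_\ell=\Sigma_{\ell-1}+Q^\ell\sum_{e\in P_\ell}v_ev_e^\top .
$$
These matrices are deterministic and block diagonal, and they have a common range $\mathcal H$. They satisfy $\Sigma_\ell\succeq Q^\ell\sum_{e\in P_\ell}v_ev_e^\top$ for $\ell\ge0$. Consequently $\Sigma_\ell\preceq(Q+1)\Sigma_{\ell-1}$.

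Taking a trace gives $\sum_{e\in P_{\ell-1}}Q^{\ell-1}|v_e|^2_{\Sigma_{\ell-1}}\le U$, so
$$
|P_{\ell-1}\setminus P_\ell|\le Q^{\ell+3}U .
$$
By (5), a sum of $k$ vectors $v_e$ with distinct indices in $P_\ell$ has squared $\Sigma_\ell$-norm at most $kQ^{-\ell}$. Split $P_0$ into the sets $P_{\ell-1}\setminus P_\ell$ and the set $P_r$, which has at most $Q^rT$ elements. This yields
$$
\Big|\sum_{e\in P}v_e\Big|_{\Sigma_r}\le(r+1)Q^2\sqrt U\qquad\text{for every }P\subseteq P_0.\tag{9}
$$

**Step 3: smoothness of the noise.** For a level-$\ell$ group $\gamma$, define
$$
Y_\gamma=\sum_e b_eQ^\ell v_e,\qquad\Gamma_\gamma=\sum_e Q^{2\ell}v_ev_e^\top,
$$
where both sums run over $e=(t,j)\in P_\ell$ with $j\in\gamma$. Then $\mathbb E\Gamma_\gamma=\Sigma_\ell-\Sigma_{\ell-1}$. By block diagonality, each index $j$ contributes at most $Q^{-2}\Sigma_\ell$ to $\Gamma_\gamma$. By Lemma 1, with probability $1-o(1)$, all groups satisfy
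$$
\Sigma_{\ell-1}+\Gamma_\gamma\succeq\Sigma_\ell/2,\qquad\Gamma_\gamma\preceq3Q\Sigma_{\ell-1}.\tag{10}
$$

Condition on the group memberships and on all link states that do not appear in any $Y_\gamma$. This determines whether (8) and (10) hold, and we assume they do.

By (8), the Gaussian vector $\sum_{j\text{ light}}g_jw_j$ has the law of a sum of $r^r$ independent $(C,\Sigma_0)$-smooth Gaussians on $\mathcal H$, plus an independent remainder. Give $r$ of these pieces to each level-one group $\gamma$ and add $Y_\gamma$. Lemma 2 applies because $|P_\ell|\le nT\le Q^{2r}$. With (10), it yields $r^{r-1}$ independent $(C,\Sigma_1)$-smooth vectors.

Repeat this at levels $2,\dots,r$. We conclude that $y$ has the law of a $(C,\Sigma_r)$-smooth vector on $\mathcal H$ plus an independent vector.

**Step 4: indistinguishability.** Raise the means of the light weights from $Q$ to $Q+\theta$ in two stages.

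First raise those with $\omega_j<1$. This changes the law of $z$, and hence that of $y$, by at most $\theta\sqrt{QU}$ in TV.

Then raise the others. This translates $y$ by $\theta\sum_{e\in P}v_e$, where $P$ consists of the pairs in $P_0$ with $j$ light and $b_e=1$. By Step 3 and (9), it costs at most $C\theta Q^2\sqrt U$ in TV.

For small $c_0$, the two values of $\vartheta$ therefore give laws within TV distance $1/8+o(1)$, even when the group memberships are revealed.

With probability $1-o(1)$, at least $n/2$ indices are light. Since $n\theta^2\ge c_0^2Q$, we also have $|\sum_{j\text{ light}}g_j|\le n\theta/8$ with probability $1-o(1)$. On these events, the memberships and an estimate of $s$ with error below $n\theta/8$ identify $\vartheta$. Such accuracy is thus attained with probability at most $9/16+o(1)$.

Clip each $g_j$ to $[-Q,Q]$. This makes $z$ bounded and nonnegative, and changes it with probability $o(1)$. We then have $\mathbb Ez_1=Q+O(1)$ and $\mathbb Ez_1^2=O(n)$, and the entries are i.i.d. given $\vartheta$. After division by $nQ/2$, the sum has mean $2+o(1)$ and second moment $4+o(1)$.

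For $Q\ge Q_0(r,p)$, the rescaled vector is therefore $\theta/(4Q)$-hard for every sketch. Proposition 1(b) gives
$$
e(\Psi,f)\ge\frac c{Q^6U}.
$$
The choice $Q=\max\{Q_0,\lceil U^{1/(r-5)}\rceil\}$ yields $e(\Psi,f)\ge cU^{-1-\eta}$.

Finally, compare two isolated nodes with two nodes joined by an edge of weight $\lambda$, on the input $(1,1)/\sqrt2$. With probability $q^T$ the edge is never up, and the outputs coincide. Hence $e(\Psi,f)\ge q^T(f(\lambda)-f(0))^2/4$ for every $\lambda\in(0,1]$. ∎

## Appendix E: Proof of Theorem 4

We use the dual-set sparsification lemma of [17], with the standard basis as its second set.

**Lemma 3.** *Suppose $\sum_{e=1}^Mu_eu_e^\top=I_d$ and $d<k\le M$. There are weights $0\le w_e\le(1+\sqrt{M/k})^2$, at most $k$ of them nonzero, such that $\sum_ew_eu_eu_e^\top\succeq(1-\sqrt{d/k})^2I_d$.*

*Proof of Theorem 4.* A Laplacian round of width $F$ can be simulated by an adjacency round of width $F+1$, by also querying $\mathbf 1$. For either shift, $Sx$ contains, up to sign, the weighted degrees on the side where $x=0$. It suffices to bound the error in estimating these degrees from adjacency queries. We draw the graph at random, so we may assume the algorithm is deterministic.

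Let $\kappa=\lceil C_0\log(FT)\rceil$ with $C_0$ large, and let $n=2\kappa FT$. There are $M=n^2$ edges and $m=2nFT=M/\kappa$ scalar observations. Give edge $e$ the weight $z_e/(4n)$, where
$$
z\sim\mathcal N(\mathbf 1,\sigma^2I),\qquad \sigma^2=1/(24\log n).
$$
All weights lie in the stated range with probability at least $1-2/n$.

The transcript is $y=Vz\in\mathbb R^m$, where each row of $V$ is determined by the link states $b$ and the earlier observations. Column $e$ has the form $V_e=\sum_tb_{te}a_{te}(y)$. Apply Lemma 3 with $k=4m$ to the whitened columns. It gives a set $J$ of at most $4m$ edges such that
$$
VV^\top\preceq4\kappa\,V_JV_J^\top.\tag{11}
$$

**Change of measure.** Fix $J$ and $b$. Consider a *virtual* run of the algorithm in which $z_J\sim\mathcal N(0,\kappa^2I)$ and all other weights are zero.

Let $I$ index the rows of $V$ that are not in the span of earlier rows. Under (11), the rows of $V$ and of $V_J$ satisfy the same linear relations. So in both runs the observations outside $I$ are the same functions of the earlier ones. By sequential Gaussian conditioning, such transcripts have the following densities in the variable $y_I$, in the real and virtual runs respectively:
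$$
\mathcal N\big(y_I;\,V_{I,\cdot}\mathbf 1,\ \sigma^2V_{I,\cdot}V_{I,\cdot}^\top\big),\qquad\mathcal N\big(y_I;\,0,\ \kappa^2V_{I,J}V_{I,J}^\top\big).
$$
When the weights are in range, $|y|^2_{VV^\top}\le\|z\|^2\le9M/4$. On transcripts satisfying this bound and (11), the ratio of the two densities is at most
$$
(\kappa/\sigma)^m\exp\big(9M/(2\kappa)\big)\le(100\kappa/\sigma)^m.\tag{12}
$$

**The virtual run.** For a node $i$ on the side where $x=0$, let $\chi_i\in\{0,1\}^M$ indicate its edges. Put
$$
\alpha_i=(V_JV_J^\top)^+V_J(\chi_i)_J,\qquad r_e=1-\alpha_i^\top V_e\quad\text{for each edge }e\notin J\text{ at }i .
$$
In the virtual run, $y$ and $V_J$ are independent of the link states outside $J$. Given $y$ and $V_J$, the $r_e$ are therefore independent, each of the form $1-\sum_t\beta_tb_{te}$. Moreover,
$$
\mathbb Er_e^2=\Big(1-p\sum_t\beta_t\Big)^2+pq\sum_t\beta_t^2\ge\frac q{q+pT}\ge\frac qT,
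$$
and $\mathbb Er_e^4\le C(\mathbb Er_e^2)^2$. At least $M/2$ edges lie outside $J$. The Paley–Zygmund and Hoeffding inequalities give
$$
\sum_{e\notin J}r_e^2\ge cM/T\tag{13}
$$
except with probability $e^{-cM}$.

There are at most $\kappa^{4m}$ choices of $J$, and $(100\kappa^5/\sigma)^me^{-c\kappa m}\le1/4$ for large $C_0$. By (12) and a union bound, the real run has a set $J$ satisfying both (11) and (13) with probability at least $1/2$.

**The remaining uncertainty.** For such a $J$, the matrix $W=V^\top(V_JV_J^\top)^+V_J$ has norm at most $2\sqrt\kappa$. Let $d_i$ be the projection of $\chi_i$ onto $\ker V$. Since $V$ and $V_J$ have the same range,
$$
\chi_i-V^\top\alpha_i=d_i-W(d_i)_J .
$$
The left side has the $r_e$ at node $i$ among its entries. Hence (13) gives $\sum_i\|d_i\|^2\ge cM/(\kappa T)$.

Given $y$ and $b$, the degrees $\langle\chi_i,z\rangle/(4n)$ are jointly Gaussian. Their covariance matrix has trace
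$$
\frac{\sigma^2}{16n^2}\sum_i\|d_i\|^2\ge\frac{c\,\sigma^2}{\kappa T}.
$$
By Paley–Zygmund, the squared error of any estimate exceeds half this trace with conditional probability at least $1/12$.

So with probability at least $1/24-2/n$, the weights are in range and the squared error is at least $c\sigma^2/(\kappa T)$. Some fixed admissible graph therefore has expected squared error at least of this order. Dividing by $\|x\|^2=n=2\kappa FT$ completes the proof. ∎
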